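\documentclass[reprint,onecolumn,amsmath,amssymb,aps]{revtex4-2}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{A short proof of the spectral equations for data with power-law latent features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fleig recently obtained self-consistent equations for the covariance spectrum of noisy data with power-law latent features, by a saddle-point calculation at physics-level rigour. We give a short, self-contained proof. The equations have a unique physical solution, and the empirical Stieltjes transform lies within $O(1/N)$ of it in root mean square, uniformly in the exponent, the noise level, and the number of latent features. The proof uses Gaussian integration by parts and the Poincar\'e, Jensen, and Cauchy--Schwarz inequalities, and no earlier theorem on random matrices. As an application we give the outlier positions in closed form and prove their fluctuation law at fixed rank.
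\end{abstract}

\maketitle

\section{Introduction}

Covariance eigenvalues of measured data, such as recordings of neural activity, often decay as a power of their rank~\cite{stringer}. Fleig~\cite{fleig}, extending~\cite{fleig_nemenman}, models such data as a Gaussian mixture of latent features with variances $m^{-\alpha}$, plus noise. The central result of~\cite{fleig} is a pair of self-consistent equations whose solution approximates the Stieltjes transform of the sample covariance, almost surely and with mean error $O(1/N)$. The derivation there replaces a quenched average by an annealed one, applies Laplace's method, and inserts a separate deterministic equivalent for a coloured Wishart matrix. Its asymptotic steps are checked numerically. The obstacle to a proof is that the population eigenvalues are random and, for $\alpha>0$, unbounded.

Several rigorous methods bear on the problem. One can condition on a factor and apply the Mar\v cenko--Pastur--Silverstein theorem~\cite{mp,silverstein} twice, in the manner of~\cite{hoydis}. One can also use rectangular free convolution, since the equations describe one of the infinitely divisible laws of Benaych-Georges~\cite{bg}. Both routes rest on substantial general theorems and give limits without a rate. Quantitative bounds that allow unbounded covariances are proved, by much longer arguments in more general settings, in~\cite{louart} and, for ridge functionals, in~\cite{defilippis}. The method we use, integration by parts combined with the Poincar\'e inequality, is due to Pastur and collaborators~\cite{pastur_shcherbina,hachem}. The closest earlier work is that of Zhang and Song~\cite{zhang_song}. They apply it to a product of two correlated complex Gaussian matrices, with bounded weights, without additive noise, and at a negative real spectral parameter.

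In this work we show that the size of the weights is irrelevant once the data matrix is treated as a sum of rank-one channels. There are three steps. First, the Poincar\'e bound for the trace of the resolvent involves only the total variance, which is normalised to one. Second, two integrations by parts give a $2\times2$ linear system for each channel, and its solution has an error at most proportional to that channel's share of the variance. Third, the resulting equations are stable by the Cauchy--Schwarz inequality. The last step adapts the hyperbolic contraction argument of~\cite{aek}; see also~\cite{helton}. No intermediate Wishart matrix, truncation, or distinction between ranges of $\alpha$ is needed. To our knowledge the resulting uniform bound has not been proved before.

Section~\ref{sec:model} states the theorem. Sections~\ref{sec:exact} and~\ref{sec:leading} contain its whole proof, followed by the variational principle. The rest consists of applications: Sec.~\ref{sec:continuum} treats limits of the weights and Sec.~\ref{sec:outliers} the outliers. Section~\ref{sec:discussion} records what is not covered.

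\section{Model and conventions}
\label{sec:model}

The $T\times N$ data matrix is $\mathbf{X}=\mathbf{U}\mathbf{V}+\sigma\bR$. All entries of the factors are independent, with $U_{tm},R_{tj}\sim\mathcal N(0,1)$ and $V_{mj}\sim\mathcal N(0,m^{-\alpha})$ for $m=1,\dots,\ell$. Following~\cite{fleig}, we put
\begin{gather}
q:=\frac NT\,,\quad q_V:=\frac\ell N\,,\quad S_\alpha:=\sum_{m=1}^\ell m^{-\alpha}\,,\quad \gamma^2:=S_\alpha+\sigma^2\,,\quad
s:=\frac{S_\alpha}{\gamma^2}\,,\quad n:=\frac{\sigma^2}{\gamma^2}\,,\quad w_m:=\frac{\ell\,m^{-\alpha}}{S_\alpha}\,,\nonumber\\
\bW:=\frac{\mathbf{X}^T\mathbf{X}}{T\gamma^2}\,,\qquad \hat g_N(z):=\frac1N\tr(z-\bW)^{-1}\,,\qquad g_N(z):=\E[\hat g_N(z)]\,.
\end{gather}
The noise fraction $n$ is called $n_\sigma$ in~\cite{fleig}. For $\im z>0$ we write $\zeta:=\sqrt z$ for the root in the first quadrant and $\delta:=\im\zeta$. The open lower half-plane is $\mathbb C_-$.

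\subsection{The main result}

With $\beta:=1-qng$, the self-consistent equations, Eq.~(35) of~\cite{fleig}, are
\begin{align}
\label{eq:fleig}
\begin{aligned}
z-\frac1g&=\frac n\beta+\frac{s}{\beta^2}\,\frac1\ell\sum_{m=1}^\ell\frac{\phi\,w_m}{1-sg\phi\,w_m/(q_V\beta)}\,,\\
\frac{\phi-1}{\phi}&=\frac{qsg}{\beta}\,\frac1\ell\sum_{m=1}^\ell\frac{w_m}{1-sg\phi\,w_m/(q_V\beta)}\,.
\end{aligned}
\end{align}

\medskip\noindent\textbf{Theorem 1.} \emph{Fix $M\ge1$. Let $\alpha,\sigma\ge0$ and $N,T,\ell\ge1$ be arbitrary, subject to $q\le M$, and let $\im z>0$.}

\emph{(i) Equation~\eqref{eq:fleig} has exactly one solution with $\zeta g\in\mathbb C_-$ and $\phi/(\zeta\beta)\in\mathbb C_-$. The function $g$ is the Stieltjes transform of a probability measure $\nu_0$ on $[0,\infty)$, and $zg\to1$, $\phi\to1$ as $z\to i\infty$.}

\emph{(ii) There is a constant $C$, depending only on $M$ and locally uniformly on $z$, such that}
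\begin{align}
\label{eq:main}
\E\,|\hat g_N(z)-g(z)|^2\le\frac{C}{N^2}\,.
\end{align}

Part (i) identifies the solution with the branch continued from $g=1/z$ that is used in~\cite{fleig}. Part (ii) gives $g_N=g+O(1/N)$. Since $\sum N^{-2}<\infty$, it also gives $\hat g_N-g\to0$ almost surely as $N\to\infty$, by the Borel--Cantelli lemma. Rotational invariance upgrades the first statement to $\E[(z-\bW)^{-1}]=(g+O(1/N))\,\bI_N$, and imaginary parts give the same bounds for the Lorentzian-smoothed densities. As $\ell$ is unrestricted, the regimes $\ell\ll N$ and $\ell\gg N$ are included.

\subsection{Calculation setup}

We write $\bW=\bZ^T\bZ$ with
\begin{align}
\label{eq:Z}
\bZ=\sum_{m=1}^\ell\sqrt{\theta_m}\;u_mv_m^T+\sqrt{\frac nT}\;\bR\,,\qquad \theta_m:=\frac{Nm^{-\alpha}}{\gamma^2}=\frac{s\,w_m}{q_V}\,,
\end{align}
where $u_m\sim\mathcal N(0,\bI_T/T)$ and $v_m\sim\mathcal N(0,\bI_N/N)$ are independent. Signal and noise are recorded together in one measure, built from point masses $\delta_\theta$,
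\begin{align}
\rho:=n\,\delta_0+\frac1N\sum_m\theta_m\,\delta_{\theta_m}\,,\qquad K(h):=\int\frac{d\rho(\theta)}{1-\theta h}\,.
\end{align}
Its total mass is $|\rho|=n+s=1$.

Put $\varphi:=\phi/\beta$ and $K=K(g\varphi)$. Multiplied by $\beta$, the two lines of Eq.~\eqref{eq:fleig} read $\beta(z-1/g)=n+\varphi(K-n)$ and $\beta-1/\varphi=qg(K-n)$. The second is $1-1/\varphi=qgK$. It turns the right-hand side of the first into $\beta\varphi K$. For $\beta\ne0$, Eq.~\eqref{eq:fleig} is therefore equivalent to
\begin{align}
\label{eq:short}
z-\frac1g=\varphi K(g\varphi)\,,\qquad 1-\frac1\varphi=qgK(g\varphi)\,.
\end{align}
In the variables $a:=\varphi/\zeta$ and $b:=\zeta g$ this takes the symmetric form
\begin{align}
\label{eq:sym}
\frac1a=\zeta-q\int\frac{d\rho(\theta)}{1/b-\theta a}\,,\qquad
\frac1b=\zeta-\int\frac{d\rho(\theta)}{1/a-\theta b}\,,
\end{align}
and the branch condition is $a,b\in\mathbb C_-$.

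We prove the theorem in this form, for any $\theta_m\ge0$ and $n\ge0$ with $|\rho|\le M$. In Secs.~\ref{sec:exact} and~\ref{sec:leading}, $C$ and $O(\cdot)$ involve only $M$ and $z$, locally uniformly in $z$. We use two standard facts~\cite{pastur_shcherbina}. If $\xi$ is a standard Gaussian vector and $f$ is a smooth complex function such that $f$ and $\nabla f$ grow at most polynomially, then
\begin{align}
\E[\xi_if(\xi)]=\E[\partial_if(\xi)]\,,\qquad \mathrm{Var}\,f:=\E\,|f-\E f|^2\le\E\,|\nabla f|^2\,.
\end{align}

\section{Exact resolvent identities}
\label{sec:exact}

Consider the symmetric linearisation of $\bZ$ and its resolvent,
\begin{align}
\bH:=\begin{pmatrix}0&\bZ\\ \bZ^T&0\end{pmatrix},\qquad
\bG:=(\zeta-\bH)^{-1}=\begin{pmatrix}\bA&\bP\\ \bP^T&\bB\end{pmatrix}.
\end{align}
The blocks have norm at most $1/\delta$, the diagonal blocks are symmetric, and $\bB=\zeta(z-\bW)^{-1}$. Define
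\begin{align}
\hat a:=\frac1T\tr\bA\,,\qquad \hat b:=\frac1N\tr\bB=\zeta\hat g_N\,,\qquad a_N:=\E[\hat a]\,,\qquad b_N:=\E[\hat b]\,.
\end{align}
Traces of the diagonal blocks of $(\zeta-\bH)\bG=\bI$ give
\begin{align}
\label{eq:trace}
\zeta\hat b-1=\frac1N\tr\bZ^T\bP=\frac1N\sum_m\sqrt{\theta_m}\;u_m^T\bP v_m+\frac1N\sqrt{\frac nT}\;\tr\bR^T\bP\,,\qquad
\zeta\hat a-1=q\,(\zeta\hat b-1)\,.
\end{align}

We integrate each term by parts. The rule $d\bG=\bG\,d\bH\,\bG$ reads
\begin{align}
\label{eq:diff}
d\bA=\bA\,d\bZ\,\bP^T+\bP\,d\bZ^T\bA\,,\qquad
d\bP=\bA\,d\bZ\,\bB+\bP\,d\bZ^T\bP\,,\qquad
d\,\tr\bB=2\,\tr(d\bZ^T\bP\bB)\,.
\end{align}
Fix a channel, drop its index, and set $c:=\sqrt\theta$. Varying $v_j$, $u_i$, or $R_{ij}$ moves $\bZ$ in the direction $c\,ue_j^T$, $c\,e_iv^T$, or $\sqrt{n/T}\,e_ie_j^T$. Integration by parts in $v$, in $u$, and in $\bR$ therefore gives, respectively,
\begin{align}
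\E[u^T\bP v]&=c\,\E\Bigl[\hat b\;u^T\bA u+\frac1N\,u^T\bP\bP^Tu\Bigr]\,,\label{eq:ibp1}\\
\E[u^T\bA u]&=a_N+c\,\E\Bigl[\hat a\;u^T\bP v+\frac1T\,u^T\bA\bP v\Bigr]\,,\label{eq:ibp2}\\
\frac1N\sqrt{\frac nT}\;\E[\tr\bR^T\bP]&=n\,\E\Bigl[\hat a\,\hat b+\frac1{NT}\tr\bP^T\bP\Bigr]\,.\label{eq:ibp3}
\end{align}

We also need one a priori bound. By the spectral theorem, $a_N$ and $b_N$ each have the form $\int d\mu(t)/(\zeta-t)$ for a probability measure $\mu$ on $\mathbb R$. The second moments of the two measures are $T^{-1}\E[\tr\bW]=q|\rho|$ and $N^{-1}\E[\tr\bW]=|\rho|$, both at most $M^2$. Jensen's inequality gives $\int d\mu(t)\,|\zeta-t|^{-2}\ge1/(2|z|+2M^2)$. Hence $a_N$ and $b_N$ lie in the fixed compact set
\begin{align}
\mathcal K:=\Bigl\{x:\ |x|\le\frac1\delta\,,\ \ \im x\le-\frac{\delta}{2|z|+2M^2}\Bigr\}\subset\mathbb C_-\,.
\end{align}
For $a,b\in\mathcal K$ and every $\theta\ge0$,
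\begin{align}
\label{eq:denominator}
|1-\theta ab|\ge|a|\;\im\Bigl(\frac1a-\theta b\Bigr)\ge\frac{1+\theta}{C}\,.
\end{align}

\section{Self-consistent equations at leading order}
\label{sec:leading}

\subsection{Self-averaging}

Apply the Poincar\'e inequality in the standard Gaussian variables $\sqrt T\,u_m$, $\sqrt N\,v_m$, and $\bR$. By Eq.~\eqref{eq:diff} and $\|\bP\bB\|\le\delta^{-2}$,
\begin{align}
\label{eq:var}
\mathrm{Var}(\tr\bB)\le4\,\E\biggl[\sum_m\theta_m\Bigl(\frac{|\bP\bB v_m|^2}{T}+\frac{|\bB\bP^Tu_m|^2}{N}\Bigr)+\frac nT\,\|\bP\bB\|_F^2\biggr]
\le\frac{4(1+q)\,|\rho|}{\delta^4}\,.
\end{align}
Here $\E|u_m|^2=\E|v_m|^2=1$, and the squared Frobenius norm is at most $N\delta^{-4}$. Only the sum of the strengths has appeared. Thus $\hat b$ has standard deviation $O(1/N)$, and so does $\hat a$ by Eq.~\eqref{eq:trace}.

\subsection{The contribution of one channel}

Let $x:=\E[u^T\bP v]$ and $p:=\E[u^T\bA u]$. Equations~\eqref{eq:ibp1} and~\eqref{eq:ibp2} are the linear system
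\begin{align}
x=c\,(b_N\,p+\varepsilon_1)\,,\qquad p=a_N+c\,(a_N\,x+\varepsilon_2)\,,
\end{align}
with
\begin{align}
\varepsilon_1:=\E\Bigl[(\hat b-b_N)\,u^T\bA u+\frac{u^T\bP\bP^Tu}N\Bigr]\,,\qquad
\varepsilon_2:=\E\Bigl[(\hat a-a_N)\,u^T\bP v+\frac{u^T\bA\bP v}T\Bigr]\,.
\end{align}
Both errors are $O(1/N)$, by the Cauchy--Schwarz inequality, Eq.~\eqref{eq:var}, and the bounds $\E|u|^4,\E|v|^4\le3$ and $1/T\le M/N$. Eliminating $p$, we find
\begin{align}
\label{eq:channel}
c\,x=\theta\;\frac{a_Nb_N+\varepsilon_1+c\,b_N\varepsilon_2}{1-\theta a_Nb_N}=\frac{\theta\,a_Nb_N}{1-\theta a_Nb_N}+O\Bigl(\frac\theta N\Bigr)\,.
\end{align}
The last step holds however strong the channel is, because the denominator absorbs the factor $c$: use Eq.~\eqref{eq:denominator} and $1+c\le2(1+\theta)$. The noise term, Eq.~\eqref{eq:ibp3}, equals $n\,a_Nb_N+O(n/N)$ by Eq.~\eqref{eq:var}.

When these values are inserted in Eq.~\eqref{eq:trace}, the errors add up to $O(|\rho|/N)$, so
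\begin{align}
\label{eq:approx}
\zeta b_N-1=a_Nb_N\,K(a_Nb_N)+O(1/N)\,,\qquad \zeta a_N-1=q\,(\zeta b_N-1)\,.
\end{align}
Divide the first relation by $b_N$ and the second by $a_N$, both of which lie in $\mathcal K$. The result is that $(a_N,b_N)$ solves Eq.~\eqref{eq:sym} with additive errors $O(1/N)$.

\subsection{Existence, uniqueness, and stability}

\emph{Existence.} Replace $(N,T)$ by $(kN,kT)$ and use $k$ independent channels for each original one, with the same strength and the same $n$. This changes neither $q$ nor $\rho$. The mean eigenvalue distributions of the enlarged models all have first moment $|\rho|$, so a subsequence converges weakly to a probability measure $\nu_0$ on $[0,\infty)$. Let $g$ be its Stieltjes transform. By Eq.~\eqref{eq:approx}, whose error is now $O(1/k)$, the limits
\begin{align}
\label{eq:limit}
b=\zeta g\,,\qquad a=\frac{1+q(zg-1)}{\zeta}
\end{align}
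solve Eq.~\eqref{eq:sym} exactly, for every $z$. They lie in $\mathcal K$.

\emph{Uniqueness and stability.} Call two numbers $x,x'$ in the same half-plane, upper or lower, \emph{$D$-close} if
\begin{align}
|x-x'|\le D\sqrt{\im x\;\im x'}\,.
\end{align}
This relation is preserved by $x\mapsto-x$ and by $x\mapsto1/x$. By the Cauchy--Schwarz inequality, it is also preserved by sums and integrals with nonnegative coefficients within one half-plane.

Let $(a,b)\in\mathbb C_-^2$ solve Eq.~\eqref{eq:sym}, and let $(a',b')\in\mathbb C_-^2$ solve it with additive errors of modulus at most $\varepsilon\le\delta$. Let $D$ be the least number for which $a,a'$ and $b,b'$ are both $D$-close. Since $1/a$ and $-\theta b$ have nonnegative imaginary parts, the integral $\Sigma:=\int d\rho(\theta)/(1/a-\theta b)$ is $D$-close to its primed version $\Sigma'$, and $\im\Sigma,\im\Sigma'\le0$. The imaginary part of the second equation in Eq.~\eqref{eq:sym} gives
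\begin{align}
|\im\Sigma|=\im\frac1b-\delta\,,\qquad |\im\Sigma'|\le\im\frac1{b'}\,.
\end{align}
As $|1/b-1/b'|\le|\Sigma-\Sigma'|+\varepsilon$, we obtain
\begin{align}
\label{eq:contract}
\frac{|b-b'|}{\sqrt{\im b\;\im b'}}=\frac{|1/b-1/b'|}{\sqrt{\im(1/b)\,\im(1/b')}}
\le D\,\sqrt{1-\frac{\delta}{\im(1/b)}}+\frac{\varepsilon}{\sqrt{\im(1/b)\,\im(1/b')}}\,.
\end{align}
The first equation gives the same inequality for $a,a'$, and one of the two left-hand sides equals $D$. For $\varepsilon=0$ this forces $D=0$, which is uniqueness. If all four numbers lie in $\mathcal K$, it gives $D\le(1-1/C)D+C\varepsilon$, and so, with a new constant,
\begin{align}
\label{eq:stable}
|a-a'|+|b-b'|\le C\varepsilon\,.
\end{align}
For $\varepsilon>\delta$, Eq.~\eqref{eq:stable} holds simply because $\mathcal K$ is bounded.

\emph{Conclusion.} Taking $(a',b')=(a_N,b_N)$ gives $b_N=b+O(1/N)$. Together with Eq.~\eqref{eq:var}, and after division by $\zeta$, this is Eq.~\eqref{eq:main}. Since $g$ is a Stieltjes transform, $\im g<0$, so $\beta\neq0$ and we may return to Eq.~\eqref{eq:fleig}. By Eq.~\eqref{eq:limit}, $\phi=\beta\,[1+q(zg-1)]$, and $zg$ and $\phi$ tend to one as $z\to i\infty$. This proves Theorem~1.\hfill$\square$

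\subsection{Variational principle}

In the coordinates $(g,\varphi)$, and with any local branches of the logarithms, the free energy in Eqs.~(40) and~(41) of~\cite{fleig} is
\begin{align}
\mathcal F=zg-\log g+\frac{\varphi-1-\log\varphi}{q}-n\,g\varphi+\frac1N\sum_m\log(1-\theta_m\,g\varphi)\,.
\end{align}
Its partial derivatives are $z-1/g-\varphi K$ and $(1-1/\varphi)/q-gK$. They vanish exactly on the solutions of Eq.~\eqref{eq:short}. The physical solution is thus the only stationary point that meets the branch condition.

\section{The weight continuum and the population limit}
\label{sec:continuum}

Suppose that $q$ converges, possibly to zero, and that $\rho$ converges against continuous functions on $[0,\infty)$ that vanish at infinity. By Eq.~\eqref{eq:denominator}, the integrands of Eq.~\eqref{eq:sym} are $O(1/(1+\theta))$ on $\mathcal K^2$. Every limit point of $(a,b)$ therefore solves the limiting equations. The uniqueness argument applies to any finite measure and any $q\ge0$, so $(a,b)$ converges.

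For $\sigma=0$, $0<\alpha<1$, and fixed $q_V$, the weights approach the profile $w(x)=(1-\alpha)x^{-\alpha}$, and $K(h)$ tends to $\int_0^1dx\,w(x)/[1-h\,w(x)/q_V]$. This gives the continuum equations, Eq.~(43) of~\cite{fleig}. For $q\to0$ one has $\varphi=1$ in the limit, and the population equation $z-1/g=K(g)$ remains.

\section{The top of the spectrum: outliers}
\label{sec:outliers}

Let $\alpha>0$, and let a tilde indicate that channel $m$ has been deleted from $\bZ$ and $\rho$. The outlier condition, Eq.~(46) of~\cite{fleig}, is $\theta_m\,\tilde g\tilde\varphi=1$ at a point $\lambda$ in a gap of $\tilde\nu_0$. It can be solved explicitly. With $h=\tilde g\tilde\varphi$ and $\psi(h):=h\tilde K(h)$, Eq.~\eqref{eq:short} says $z\tilde g=1+\psi$ and $\tilde\varphi=1+q\psi$. Hence
\begin{align}
\label{eq:Lambda}
z=\Lambda(h):=\frac{[1+\psi(h)]\,[1+q\psi(h)]}{h}\,.
\end{align}
The only possible root is therefore $\Lambda(1/\theta_m)$, that is,
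\begin{align}
\label{eq:position}
\lambda_m:=\theta_m(1+\psi_m)(1+q\psi_m)\,,\qquad \psi_m:=\frac1N\biggl[\sigma^2m^\alpha+\sum_{k\ne m}\frac1{(k/m)^\alpha-1}\biggr]\,.
\end{align}

\medskip\noindent\textbf{Theorem 2.} \emph{Fix $\alpha>0$ and $m\ge1$, and let $N,T,\ell\to\infty$ at fixed ratios. Assume $\limsup\sigma^2m^\alpha/\sqrt{NT}<1$. For large $N$, the point $\lambda_m$ lies in a gap of $\tilde\nu_0$ and solves the outlier condition. The $m$-th largest eigenvalue $\hat\lambda_m$ of $\bW$ satisfies}
\begin{align}
\label{eq:clt}
\sqrt{\frac N{\mathsf v_m}}\;\bigl|\partial_\lambda(\tilde g\tilde\varphi)\bigr|\,(\hat\lambda_m-\lambda_m)\ \longrightarrow\ \mathcal N(0,1)
\end{align}
\emph{in distribution, where all functions are evaluated at $\lambda_m$, $\tau_2:=-\tilde g'$, and}
\begin{align}
\label{eq:vm}
\mathsf v_m:=2\tilde\varphi^2\tau_2+2q^2\tilde g^2(\lambda_m^2\tau_2-2\lambda_m\tilde g+1)+4q\tilde g\tilde\varphi\,(\lambda_m\tau_2-\tilde g)+2q\tilde g^2(2\tilde\varphi-1)\,.
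\end{align}

This is the fluctuation law stated in~\cite{fleig}. The assumption keeps the channel above the noise threshold, and it holds automatically at fixed $\sigma$ or fixed signal-to-noise ratio. The proof, in Appendix~\ref{app:fluct}, uses the characteristic equation of~\cite{bgn,fleig}. What Theorem~1 adds is an error small enough to justify the centring at $\lambda_m$. Related results for deterministic populations with divergent spikes are in~\cite{cai}.

\section{Discussion}
\label{sec:discussion}

The power law plays no part in the proof of Theorem~1. Each error is charged to a channel in proportion to its variance, and the variances have a fixed sum. The theorem consequently holds for any profile of latent variances, including one whose slope drifts with rank.

There are three limits to what we have shown. The argument uses that the factors are Gaussian. The constant in Eq.~\eqref{eq:main} deteriorates as $z$ approaches the spectrum, so we claim no local law. Finally, Theorem~2 concerns fixed ranks. We prove nothing about individual eigenvalues whose rank grows with $N$, and the crossover into the bulk, left open in~\cite{fleig}, remains open.

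\appendix

\section{The outlier fluctuation law}
\label{app:fluct}

We prove Theorem~2. Nothing here is used for Theorem~1. The claim is unchanged if $\bZ$ is divided by $\sqrt{\theta_m}$, so we may take $\theta_k=(m/k)^\alpha$ and $n=\sigma^2m^\alpha/N$. Then $N^{-1}\sum_k\theta_k\to0$. It suffices to treat subsequences along which $n\to n_\infty$, and by assumption $qn_\infty^2<1$. The mass of $\rho$ is bounded, so Secs.~\ref{sec:exact} and~\ref{sec:leading} apply. Below, $\bG$, its blocks and traces, and $a,b,g,\varphi$ all refer to $\tilde\bZ$. We write $\Delta$ for a small closed disc, independent of $N$, centred at $\zeta_\infty:=\sqrt{(1+n_\infty)(1+qn_\infty)}$. The disc $\Delta'$ has the same centre and half the radius.

\subsection{The deterministic solution near the outlier}

The strengths $\theta_k$ with $k\ne m$ stay away from $1$, so $\psi(h)\to n_\infty h$ uniformly on a fixed neighbourhood of $h=1$. The limit of $\Lambda$ has value $\zeta_\infty^2$ and derivative $qn_\infty^2-1<0$ at $h=1$. For large $N$, the equation $\zeta^2=\Lambda(h)$ thus defines an analytic function $h(\zeta)$ on $\Delta$, real on the real axis, which converges uniformly as $N\to\infty$. The functions
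\begin{align}
a=\frac{1+q\psi(h)}\zeta\,,\qquad b=\frac{1+\psi(h)}\zeta
\end{align}
satisfy $ab=h$ and hence Eq.~\eqref{eq:sym}. In the limit they are positive at $\zeta_\infty$, with $a^2=h(1+qn_\infty h)/(1+n_\infty h)$ and $b^2=h(1+n_\infty h)/(1+qn_\infty h)$. Both expressions have positive derivative at $h=1$, while $dh/d\zeta<0$. For small $\Delta$ and large $N$, the $\zeta$-derivatives of $a$ and $b$ therefore have negative real part on $\Delta$. Integrating upwards from the real axis gives $a,b\in\mathbb C_-$ on the upper half of $\Delta$.

By uniqueness, this is the physical solution. It is analytic and real on $\Delta\cap\mathbb R$, so $\tilde\nu_0$ has a gap there. At $\zeta_m:=\sqrt{\Lambda(1)}=\sqrt{\lambda_m}$, which tends to $\zeta_\infty$, we have $g\varphi=ab=1$. This proves the first claim.

\subsection{The random resolvent near the outlier}

We use the following finite-rank result~\cite[Theorem~2.8 and Sec.~3.1]{bgn}, transposed if $N>T$. Suppose that Eq.~\eqref{eq:Z} has a fixed number of channels, with fixed decreasing strengths $\theta_k$ and noise parameter $n_\infty$. Then its $k$-th largest squared singular value converges to $L(\theta_k)$, where
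\begin{align}
L(\theta):=\begin{cases}(\theta+n_\infty)(\theta+qn_\infty)/\theta\,,&\theta>n_\infty\sqrt q\,,\\ n_\infty(1+\sqrt q)^2\,,&\text{otherwise}\,.\end{cases}
\end{align}
For $n_\infty=0$ this is the law of large numbers. We also use that a $j\times k$ standard Gaussian matrix has norm at most $\sqrt j+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$~\cite{davidson_szarek}.

By the norm bound, the channels beyond index $r$ sum to a matrix of norm at most $C\sqrt{\theta_r}$ with probability tending to one, where $C$ does not depend on $r$. Replacing $n$ by $n_\infty$ changes $\bZ$ by $o_{\mathbb P}(1)$ in norm. Weyl's inequality and $r\to\infty$ extend the limits $L(\theta_k)$, in probability, to $\bZ$, and to $\tilde\bZ$ with the index $m$ skipped. The function $L$ is nondecreasing, and strictly increasing near $1$. Hence $\hat\zeta:=\hat\lambda_m^{1/2}\to\zeta_\infty$, while the singular values of $\tilde\bZ$ stay away from $\zeta_\infty$. For small $\Delta$ we may thus work on an event, determined by $\tilde\bZ$ and of probability tending to one, on which $\|\bG\|\le C$ throughout $\Delta$.

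On this event $f:=\hat b-b$ is analytic and bounded on $\Delta$. Remove two short arcs around the real points of $\partial\Delta$, so that the remainder $\Gamma$ has harmonic measure at least $3/4$ from every point of $\Delta'$. Theorem~1 and complex conjugation give $\int_\Gamma|f|^2\,|d\zeta|=O_{\mathbb P}(N^{-2})$. Subharmonicity of $\log|f|$ and Jensen's inequality on $\Gamma$ then give
\begin{align}
\label{eq:real}
\sup_{\Delta'}|\hat b-b|\le C\Bigl(\int_\Gamma|f|^2\,|d\zeta|\Bigr)^{3/8}=O_{\mathbb P}(N^{-3/4})\,.
\end{align}
The same rate holds for $\hat a-a=qf$ and, by Cauchy's formula, for the derivatives near $\zeta_\infty$.

\subsection{The characteristic equation}

Let $u,v$ be the vectors of channel $m$, and put $p_1:=u^T\bA u$, $p_2:=v^T\bB v$, and $y:=u^T\bP v$. Restoring the channel perturbs the linearisation at rank two. It multiplies the characteristic polynomial by
\begin{align}
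J(\zeta):=(1-y)^2-p_1p_2\,,
\end{align}
so $J(\hat\zeta)=0$. Given $\tilde\bZ$, the variables $p_1,p_2,y$ have means $\hat a,\hat b,0$ and variances $O(1/N)$, uniformly on $\Delta$. By Cauchy's formula on $\partial\Delta$, their deviations from these means are $O_{\mathbb P}(N^{-1/2})$ uniformly on $\Delta'$. With Eq.~\eqref{eq:real}, it follows that $J'=-(ab)'+o_{\mathbb P}(1)$ near $\zeta_\infty$, where $(ab)'$ is bounded away from zero. At $\zeta_m$, where $ab=1$,
\begin{align}
J(\zeta_m)=-Q+O_{\mathbb P}(N^{-3/4})\,,\qquad Q:=b\,(p_1-\hat a)+a\,(p_2-\hat b)+2y\,.
\end{align}
The mean value theorem, in the variable $\lambda=\zeta^2$, now gives
\begin{align}
\label{eq:linear}
\hat\lambda_m-\lambda_m=-\frac{Q+o_{\mathbb P}(N^{-1/2})}{\partial_\lambda(g\varphi)+o_{\mathbb P}(1)}\,.
\end{align}

Given $\tilde\bZ$, the variable $Q$ is a centred real quadratic form in independent standard Gaussians, with variance
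\begin{align}
\mathrm{Var}(Q\mid\tilde\bZ)=\frac{2b^2\,\tr\bA^2}{T^2}+\frac{2a^2\,\tr\bB^2}{N^2}+\frac{4\,\tr\bP^T\bP}{NT}\,.
\end{align}
Put $\hat\tau_2:=-\hat g_N'(\lambda_m)$. The singular value decomposition of $\tilde\bZ$ gives
\begin{align}
\tr\bB^2=N\lambda_m\hat\tau_2\,,\qquad \tr\bA^2=N\lambda_m\hat\tau_2+\frac{T-N}{\lambda_m}\,,\qquad \tr\bP^T\bP=N(\lambda_m\hat\tau_2-\hat g_N)\,.
\end{align}
Using Eq.~\eqref{eq:real}, $b^2=\lambda_mg^2$, and $a^2=\varphi^2/\lambda_m$, we obtain
\begin{align}
N\,\mathrm{Var}(Q\mid\tilde\bZ)=2qg^2(q\lambda_m^2\tau_2+1-q)+2\varphi^2\tau_2+4q(\lambda_m\tau_2-g)+o_{\mathbb P}(1)\,.
\end{align}
This is $\mathsf v_m+o_{\mathbb P}(1)$. Indeed $g\varphi=1$, and by $\varphi=1+q(\lambda_mg-1)$ the second and fourth terms of Eq.~\eqref{eq:vm} add up to the first term here. Moreover $N\,\mathrm{Var}(Q\mid\tilde\bZ)\ge2a^2\hat b^2=2+o_{\mathbb P}(1)$, while the kernel of $Q$ has norm $O(1/N)$. After diagonalising the kernel, Lyapunov's central limit theorem shows that $\sqrt{N/\mathsf v_m}\,Q$ tends in distribution to $\mathcal N(0,1)$. Equation~\eqref{eq:linear} then gives Eq.~\eqref{eq:clt}.\hfill$\square$

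\end{document}
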